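# Privately Approximating the Convex Hull with Polylogarithmic Loss and Log-Star Dependence on the Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

The directional widths of a point set describe its shape. Hale and Sheffet showed how to approximate the smallest of them privately. We release all of them at once. For $n$ points on a $d$-dimensional grid of granularity $\tau$, we give an $(\varepsilon,\delta)$-differentially private algorithm, with $\delta>0$, that succeeds with probability $1-\beta$. It yields, for every direction, an interval that lies inside the range of the projected data and omits only

$$\Delta=\mathrm{poly}\big(d,\log\tfrac{n}{\delta\beta}\big)\cdot\log^*(1/\tau)/\varepsilon$$

points. It also yields a convex set between the Tukey region of depth $\Delta$ and the convex hull, and all halfspace counts up to any constant relative error plus $O(\Delta)$. The running time is $n^{\mathrm{poly}(d)}\,\mathrm{polylog}(1/\tau)$.

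These results follow from a rounding theorem: one can privately map the whole grid to $n^{\mathrm{poly}(d)}$ points so that, for every hyperplane, at most $\Delta$ data points change sides.

**Keywords and phrases** Differential privacy, convex hull, directional width, Tukey depth, hyperplane arrangements

## 1 Introduction

We study how much of the shape of a sensitive point set $P\subset\mathbb R^d$ can be published under differential privacy (DP). The *directional width* of $P$ along a unit vector $u$ is

$$w_u(P)=\max_{p\in P}p\cdot u-\min_{p\in P}p\cdot u .$$

Its minimum over $u$ is the *width* $w^*(P)$. The extreme projections, taken over all $u$, determine the convex hull.

One point can move these quantities arbitrarily, so a private algorithm must be allowed to ignore a few points. We call their number the *loss*. Hale and Sheffet [11] gave a pure $\varepsilon$-DP algorithm that finds one slab of width at most $(1+\gamma)w^*(P)$, with loss $\tilde O(d^4\log^2(1/\tau)/\varepsilon)$ on a grid of granularity $\tau$. They closed by asking for a private description of the shape of $P$ as a whole.

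There are two obstacles. The directions are too many to handle by composition. General tools for answering many queries avoid composition, but they pay for the size of the grid in both loss and time.

### The setting

The data lies on the grid $\mathcal G\subset[0,1]^d$ of granularity $\tau$, where $1/\tau\ge2$ is an integer that may be enormous. We call an algorithm *efficient* if it runs in time $n^{d^{O(1)}}\log^{O(1)}(1/\tau)$. For fixed $d$ this is polynomial in the input length. Throughout, $\varepsilon,\delta,\beta\in(0,\frac12]$ and

$$\lambda=\log_2\frac{n}{\delta\beta},\qquad \ell^*=\log^*(1/\tau).$$

We write $P(A)$ for the number of points of $P$ in a set $A$. The *Tukey depth* of $y$ is the minimum of $P(H)$ over closed halfspaces $H\ni y$. The *Tukey region* $\mathcal D_P(k)$ consists of the points of depth at least $k$, so $\mathcal D_P(1)=\mathrm{conv}(P)$.

### Our contribution

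▶ **Theorem 1.** *For every $\gamma\in(0,\frac13]$ there is an efficient $(\varepsilon,\delta)$-DP algorithm that, given $n$ points $P$ on $\mathcal G$, outputs a finite weighted point set $Q$. With probability at least $1-\beta$ the following hold for*

$$\Delta=(d\lambda)^{O(1)}\cdot\frac{\ell^*+1/\gamma}{\varepsilon}.$$

1. *Every open or closed halfspace $H$ satisfies $|Q(H)-P(H)|\le\gamma P(H)+\Delta$.*
2. *For every direction $u$, $Q$ determines an interval $I_u\subseteq[\min_p p\cdot u,\ \max_p p\cdot u]$ that contains the projections of all but $6\Delta$ points. If $n>6\Delta$, it also determines a slab of width at most $w^*(P)$ that contains all but $6\Delta$ points.*
3. *$Q$ determines a convex set $K$ with $\mathcal D_P(4\Delta)\subseteq K\subseteq\mathrm{conv}(P)$. For every $k$ it determines a convex set $K_k$ with $\mathcal D_P(k)\subseteq K_k\subseteq\mathcal D_P((1-2\gamma)k-2\Delta)$.*

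The intervals, the slab and $K$ carry no geometric approximation factor, so for them one may take $\gamma=\frac13$. The data need not be fat or in general position.

Theorem 1 rests on a structural result. The *cells* of a hyperplane arrangement are its relatively open faces of all dimensions. A hyperplane *cuts* a cell if the cell has points strictly on both of its sides.

▶ **Theorem 2 (private rounding).** *There is an efficient $(\varepsilon,\delta)$-DP algorithm that, given $n$ points $P$ on $\mathcal G$, outputs an arrangement of $n^{O(d^5)}$ hyperplanes. With probability at least $1-\beta$, for every hyperplane, the cells that it cuts contain in total at most*

$$\Delta_0=(d\lambda)^{O(1)}\cdot\ell^*/\varepsilon$$

*points of $P$.*

Thus, if every point is moved to a fixed representative of its cell, no halfspace count changes by more than $\Delta_0$. At this price, questions about halfspaces on an arbitrarily fine grid become questions on a public domain of size $n^{O(d^6)}$.

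The factor $\ell^*$ is needed, up to polylogarithmic factors. For $d=1$ and $n>6\Delta$, Theorem 1 finds a point between the smallest and largest inputs. For small constant $\varepsilon,\beta$ and $\delta\le1/(50n^2)$, that task requires $n=\Omega(\ell^*)$ [3].

Unlike [11], we use approximate DP. Our exponents of $d$ and $\lambda$ are large absolute constants, so the improvement is asymptotic in $\tau$.

**Organization.** Section 2 gives background. Section 3 presents the main algorithm and proves Theorem 2, using a subroutine built in Section 4. Section 5 derives Theorem 1, and Section 6 lists open problems.

**Related Work.** Gao and Sheffet [9] approximate one Tukey region, at a depth chosen by their algorithm, up to dilation by $1\pm\alpha$. Their loss grows as $2^{d^2\mathrm{polylog}\,d}\alpha^{-d/2}$, and their required $n$ grows linearly with $\log(1/\tau)$. Ghazi et al. [10] answer any finite family of counting queries with relative error. To our knowledge this gives the best previous bounds for the tasks of Theorem 1 (see Section 2.3).

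Dependence on $\log^*$ is known for thresholds [5] and for producing a single object, such as a center point or a separating halfspace [2, 21, 17]. Mahpud, Omer and Sheffet [18] privately approximate the John ellipsoid of inputs that satisfy a goodness assumption.

We use several existing ideas. Sampling hyperplanes and triangulating is the classical construction of cuttings [4, 13], and test sets come from Matoušek [19]. Section 4 uses Forster's transform [8] as it is used for point location in [15, 14]. Retiring heavily used records appears in [16, 10], and [10] also recurses on the unfinished part of the data. What we add is a way to refine an arrangement against test hyperplanes that are never published, while using each record only $(d\lambda)^{O(1)}$ times.

## 2 Preliminaries

We rescale $\mathcal G$ to the integer points of the cube $[0,1/\tau]^d$. Put $D=d+1$ and $b=\lceil\log_2(1/\tau)\rceil$.

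### 2.1 Differential Privacy

A dataset is a sequence of $n$ records, each a grid point or a *blank*. Let $|P|$ be the number of non-blank records. The dataset $P|A$ is obtained by blanking the records outside $A$, and $P\setminus A$ by blanking those inside $A$.

Two datasets are *neighbors* if they differ in at most one record. An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(P)\in O]\le e^\varepsilon\Pr[\mathcal M(P')\in O]+\delta$ for all neighbors $P,P'$ and all events $O$. Under adaptive composition, both parameters add up.

**Conventions.** The symbol $\mathrm{poly}$ stands for $(d\lambda)^{O(1)}$ with an absolute exponent. Our guarantees are void when $\mathrm{poly}\cdot\ell^*/\varepsilon>n$, and a fixed output then suffices. So we assume that $n$ exceeds a large absolute constant and that $d,\lambda,\ell^*,1/\varepsilon\le n$.

We will run subroutines with $\varepsilon$ and $\delta$ divided by $\mathrm{poly}$, and with $\beta$ divided by $e^{\mathrm{poly}}$. This preserves bounds of the form $\mathrm{poly}\cdot\ell^*/\varepsilon$, and such calls are nested only to constant depth.

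▶ **Fact 3** ([5], as stated in [21, Theorem 8]). *For an ordered domain of size $X$ there are $k=O\big(\frac{\log^*X}{\varepsilon}\log^2\frac{\log^*X}{\beta\delta}\big)$ and an $(\varepsilon,\delta)$-DP algorithm that, given $k$ elements, returns with probability $1-\beta$ an element between the smallest and the largest.*

▶ **Fact 4** ([10, Theorem 3.1]). *Let $\mathcal F$ be a family of subsets of a finite domain $Y$, and let $\zeta\in(0,\frac12)$. There is an $(\varepsilon,\delta)$-DP algorithm that maps $P\in Y^n$ to nonnegative weights $Q$ on $Y$. With probability $1-\beta$, every $A\in\mathcal F$ satisfies*

$$|Q(A)-P(A)|\le\zeta P(A)+\tilde O\Big(\frac1{\zeta\varepsilon}\big(\log n\log\tfrac1\delta\big)^{3/2}\sqrt{\log|Y|}\,\log\frac{|\mathcal F|}{\beta}\Big).$$

The running times can be read off the algorithms. On an interval of integers, the first only explores the paths of its inputs in a binary tree, and takes time $(k\log X)^{O(1)}$. The second takes time polynomial in $n,|Y|,|\mathcal F|$ and $1/\zeta$. As is customary, we treat their noise and real-valued weights as exact and of unit cost.

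The next fact is a Chernoff bound followed by a union bound.

▶ **Fact 5.** *Send the points of $U$ independently and uniformly to blocks $U_1,\dots,U_k$. Fix $\eta\in(0,1)$ and a family of at most $e^a$ subsets of $U$. If $|U|\ge3k(a+\ln(2k/\beta))/\eta^2$, then with probability $1-\beta$ we have $\big|k|A\cap U_j|-|A|\big|\le\eta|U|$ for every $j$ and every $A$ in the family.*

### 2.2 Cells, Zones and Test Sets

We identify $x\in\mathbb R^d$ with $(1,x)\in\mathbb R^D$, so affine functions are vectors in $\mathbb R^D$. Signs take values in $\{-,0,+\}$. We use the following standard count.

▶ **Fact 6.** *Any $N$ affine functions on $\mathbb R^j$ attain at most $(2N+1)^j$ sign vectors.*

A *list* $L$ is a finite set of affine functions that includes the $2d$ functions defining the cube. For $x$ in the cube, the *cell* $C_L(x)$ is the set of points at which every member of $L$ has the same sign as at $x$. It is a relatively open polytope.

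An affine function $h$ *cuts* a set if its sign is not constant there. It cuts a relatively open polytope exactly when it is positive at one vertex and negative at another. The *zone* $Z_L(h)$ is the union of the cells that $h$ cuts. Define

$$z_L(h,P)=P(Z_L(h)),\qquad z_L(P)=\max_h z_L(h,P).$$

Zones only shrink as $L$ grows. Theorem 2 asks for a list with $z_L(P)\le\Delta_0$.

▶ **Lemma 7.** *A list $L$ has at most $|L|^{O(d^2)}$ distinct zones. Moreover, there is a list $L^+\supseteq L$ of size $|L|^{O(d^2)}$ such that every $x$ in the cube has a relatively open simplex $\sigma$ with $C_{L^+}(x)\subseteq\sigma\subseteq C_L(x)$.*

**Proof.** The cells have at most $|L|^d$ vertices altogether, and the signs of $h$ at these vertices determine its zone. Fact 6, applied in $\mathbb R^D$, gives the first claim.

For the second, extend each affinely independent set of vertices to an affine basis, and add the $D$ barycentric coordinates of that basis to the list. By Carathéodory's theorem, $x$ lies in the relative interior $\sigma$ of a simplex spanned by vertices of $C_L(x)$. The signs of the added functions determine membership in $\sigma$, so $C_{L^+}(x)\subseteq\sigma$. No member of $L$ is positive at one of these vertices and negative at another, so none cuts $\sigma$. Hence $\sigma\subseteq C_L(x)$. ◀

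▶ **Definition 8.** *Affine functions* agree *at $x$ if no two have strictly opposite signs at $x$. A set $\mathcal T$ is a* $\theta$-test set *for $P$ if every affine function is a nonnegative combination of at most $D+1$ members of $\mathcal T$ that agree at all but at most $\theta$ points of $P$.*

A $\theta$-test set remains one when records are blanked.

▶ **Lemma 9.** *If $\mathcal T$ is a $\theta$-test set for $P$, then every list $L$ satisfies*

$$z_L(P)\le\theta+(D+1)\max_{g\in\mathcal T}z_L(g,P).$$

*Every $P$ has a $0$-test set of size at most $2(n+D)^d$.*

**Proof.** Write $h=\sum_i c_ig_i$ as in the definition. Suppose the $g_i$ agree at $x$ and none of them cuts $C_L(x)$. Then throughout that cell the same terms are nonzero, and they all have the same sign. So $h$ does not cut the cell, and the inequality follows.

For the second claim, add $D$ affinely independent points to $P$. Given $h$, consider the functions whose sign at each of the $n+D$ points is either zero or that of $h$. They form a pointed polyhedral cone that contains $h$, and they agree at every point of $P$. So $h$ is a nonnegative combination of at most $D$ extreme rays. Each extreme ray lies on a line defined by vanishing at $d$ affinely independent points among the $n+D$. Take both orientations of every such line. ◀

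### 2.3 Baseline

One can apply Fact 4 directly to the grid, on which halfspaces induce $(1/\tau)^{O(d^2)}$ subsets. This gives items 1–3 of Theorem 1 with a loss that grows as $\log^{3/2}(1/\tau)$, in time $(1/\tau)^{O(d^2)}n^{O(1)}$.

Purely additive guarantees cannot give polylogarithmic loss. For $d\ge2$, on a fine enough grid, private halfspace counting needs additive error $n^{\Omega(1)}$ [20].

## 3 A Private Refinement Algorithm

The algorithm works in stages. A stage begins with every zone holding at most $t$ points, and it lowers this bound by a factor of $1-\Omega(1/d)$. It has a subroutine $\mathcal A$ that subdivides one zone. There are far too many zones to call $\mathcal A$ on each, so the stage repeats the following round.

- Privately identify the zones that are still heavy.
- Sample about $\mathrm{poly}\cdot|P|/t$ of them.
- *Freeze* the part of the cube that lies in too many of the sampled zones.
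- Subdivide the sampled zones, using only unfrozen points.

Freezing bounds the privacy cost for each record. The main step of the analysis shows that subdividing the sampled zones also makes progress on the others.

Fix

$$\kappa=\frac1{48D},\quad \alpha=\frac1{256D(D+1)},\quad \Lambda=\lceil d\lambda\rceil^6,\quad S=\Big\lceil\frac{\ln n}{\kappa}\Big\rceil,\quad E=\Lambda^3 .$$

---

**Algorithm 1** Refine.

**Input:** Dataset $P$, public bound $N\le n$, target $t_0\ge1$, subroutine $\mathcal A$, parameters $\varepsilon,\delta,\beta$.

Let $L$ consist of the functions defining the cube. Set $F\leftarrow\emptyset$ and $t\leftarrow N$. While $t>t_0$, run the following *stage*.

1. Let $\mathcal B$ be the set of zones of $L$. Set $m\leftarrow\lceil4\Lambda^2N/(\alpha t)\rceil$ and $\nu\leftarrow\lceil SEmt/(\alpha N)\rceil$.
2. Run the following *round* at most $E$ times.
   - **(a)** Use Fact 4 to estimate $q(R)=z_L(P|(R\setminus F))$ to within $\kappa t$, for all $R\in\mathcal B$.
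   - **(b)** Delete from $\mathcal B$ each $R$ whose estimate is at most $(1-2\kappa)t$. If $\mathcal B=\emptyset$, go to step 3.
   - **(c)** Draw $R_1,\dots,R_m$ independently and uniformly from $\mathcal B$.
   - **(d)** Add to $F$ every point of the cube that lies in $R_i$ for more than $\nu$ indices $i$.
   - **(e)** For each distinct $R$ that was drawn, compute the list $\Gamma_R\leftarrow\mathcal A(P|(R\setminus F),t)$ and delete $R$ from $\mathcal B$.
   - **(f)** Set $L\leftarrow L\cup(\Gamma_{R_1}\cup\dots\cup\Gamma_{R_m})^+$.
3. Set $t\leftarrow(1-\kappa)t$.

**Return** $L$ and $F$.

Step (a) uses the parameters $(\frac{\varepsilon}{2SE},\frac{\delta}{2SE},\frac{\beta}{4SE})$. Each call to $\mathcal A$ uses $(\frac{\varepsilon}{4SE\nu},\frac{\delta}{4SE\nu},\beta')$, where $\beta'=\beta e^{-\Lambda^2}$.

---

In step (a), the domain consists of the cells of the current list and a symbol for blanks. The queries are the sets $Z\cap R\setminus F$, where $R\in\mathcal B$ and $Z$ is a zone of the current list. Each is a union of cells. We take $\zeta=\kappa/2$ and estimate $q(R)$ by the largest answer over $Z$.

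There are at most $S$ stages. Since $t\le N$, we have $\nu\le\mathrm{poly}$.

▶ **Definition 10.** *Consider a stage that begins with $z_L(P\setminus F)\le t$. The subroutine is* adequate *for it if, at its start, we can assign to each $R\in\mathcal B$ a set $\mathcal T_R$ of at most $e^\Lambda$ functions so that, for each $R$, the following hold with probability $1-\beta'$.*

- **(A1)** *$\mathcal T_R$ is a $(1-6\kappa)t$-test set for $P|(R\setminus F)$.*
- **(A2)** *If $\mathcal A$ is called for $R$ in this stage, on input $U$, then $z_{\Gamma_R}(g,U)\le\alpha t$ for all $g\in\mathcal T_R$.*

*The set $\mathcal T_R$ may depend on $P$ and on the coins that $\mathcal A$ would use for $R$, but on no other future randomness.*

The sets $\mathcal T_R$ appear only in the analysis, so they need not be private.

▶ **Lemma 11.** *Let $t_0\ge\mathrm{poly}/\varepsilon$. Suppose that, on all inputs, $\mathcal A$ is efficient, is DP with the parameters it is given, and returns at most $M_0\le n^{O(d^3)}$ functions. Then Algorithm 1 is efficient and $(\varepsilon,\delta)$-DP, and $|L|\le(nM_0)^{O(d^2)}$. If $t_0\ge\alpha N$, then $F$ stays empty.*

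*Suppose also that $|P|\le N$ and that $\mathcal A$ is adequate for every stage that begins with $z_L(P\setminus F)\le t$. Then with probability $1-\beta$ the output satisfies $z_L(P\setminus F)\le t_0$ and $P(F)\le\alpha N$.*

**Proof.** By Lemma 7,

$$|L|\le2d+SE(mM_0)^{O(d^2)}\le(nM_0)^{O(d^2)}\le e^\Lambda .$$

Hence every list in the run has $e^{O(d^2\Lambda)}$ cells and zones. If $t_0\ge\alpha N$, then $\nu\ge m$ in every stage, and nothing is frozen.

**Privacy.** Fix a round and all earlier outputs. Steps (b)–(d) post-process step (a). After step (d), every point of the cube lies in at most $\nu$ of the sets $R_i\setminus F$. So replacing one record affects the inputs of at most $2\nu$ calls to $\mathcal A$, each in one record. The round is therefore $(\frac\varepsilon{SE},\frac\delta{SE})$-DP, and there are at most $SE$ rounds.

**Utility.** We show that a stage that begins with $z_L(P\setminus F)\le t$ ends with $z_L(P\setminus F)\le(1-\kappa)t$. The premise holds for the first stage because $|P|\le N$. During such a stage $P(R\setminus F)\le t$ for all $R\in\mathcal B$, and $q(R)$ never increases.

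*Estimates and freezing.* Every query in step (a) has value at most $t$. By Fact 4, its error is at most $\kappa t/2+\mathrm{poly}/\varepsilon\le\kappa t$. The probability that some estimate fails during the run is at most $\beta/4$. The probability that (A1) or (A2) ever fails is at most $Se^{O(d^2\Lambda)}\beta'\le\beta/4$.

In each round there are at most $mt$ incidences between unfrozen data points and drawn zones. So the round freezes at most $mt/\nu\le\alpha N/(SE)$ data points. Summing over the rounds gives $P(F)\le\alpha N$.

*Live tests.* Call $g\in\mathcal T_R$ *live* for $R$ if $z_L(g,P|(R\setminus F))>16\alpha t$, and let $W(R)$ be the set of such $g$. This set only shrinks. Since $16(D+1)\alpha=3\kappa$, Lemma 9 and (A1) give

$$W(R)=\emptyset\ \Longrightarrow\ q(R)\le(1-3\kappa)t. \tag{1}$$

Thus every zone that survives step (b) has a live test. At that moment, let $\mu$ be the distribution of a pair $(R,g)$ with $R$ uniform in $\mathcal B$ and $g$ uniform in $W(R)$. We claim that

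$$\Pr_{(R,g)\sim\mu}[\,g\text{ is still live for }R\text{ at the end of the round}\,]\le\tfrac14. \tag{2}$$

*Proof of (2).* For the analysis, draw $g_i$ uniformly from $W(R_i)$, independently for each $i$. Given the past and the test sets, the pairs $(R_i,g_i)$ are independent samples from $\mu$. Let $\hat\mu$ be their empirical distribution. For a data point $x$ and a relatively open simplex $\sigma$, let

$$A_{x,\sigma}=\{(R,g):x\in R\text{ and }g\text{ cuts }\sigma\}.$$

This event depends on $\sigma$ only through the signs of the members of $\bigcup_R\mathcal T_R$ at its at most $D$ vertices. By Fact 6 there are $e^{O(d^4\Lambda)}$ distinct events.

If $\mu(A)\ge8\Lambda^2/m$, the Chernoff bound gives $\Pr[\hat\mu(A)\le\mu(A)/2]\le e^{-\Lambda^2}$. So, except with probability $e^{O(d^4\Lambda)-\Lambda^2}\le\beta/(4SE)$,

$$\mu(A_{x,\sigma})\le2\hat\mu(A_{x,\sigma})+8\Lambda^2/m\qquad\text{for all }x,\sigma. \tag{3}$$

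Let $L'$ and $F'$ be the list and the frozen set at the end of the round. By Lemma 7, each data point $x$ has a relatively open simplex $\sigma_x$ with

$$C_{L'}(x)\subseteq\sigma_x\subseteq C_{\Gamma_{R_i}}(x)\qquad\text{for all }i .$$

Although $\sigma_x$ depends on the sample, (3) applies to it because (3) holds for all simplices. Using the first inclusion, then (3) with the second inclusion, and then (A2), we get

$$
\begin{aligned}
\mathop{\mathbb E}_{(R,g)\sim\mu} z_{L'}\big(g,P|(R\setminus F')\big)
&\le\sum_{x\in P\setminus F'}\mu(A_{x,\sigma_x})\\
&\le\frac2m\sum_{i=1}^m z_{\Gamma_{R_i}}\big(g_i,P|(R_i\setminus F')\big)+\frac{8\Lambda^2N}{m}\\
&\le2\alpha t+2\alpha t .
\end{aligned}
$$

Markov's inequality now gives (2).

*Counting rounds.* After step (b), put $\Psi=\sum_{R\in\mathcal B}(1+\ln|W(R)|)$. Let $\rho_R$ be the fraction of $W(R)$ that is still live at the end of the round.

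If $R$ is deleted before the next evaluation of $\Psi$, its term drops by at least $1$. Otherwise it drops by $\ln(1/\rho_R)$. In both cases the drop is at least $1-\rho_R$. By (2), $\Psi$ drops by at least

$$\frac34|\mathcal B|\ge\frac{3\Psi}{4(1+\Lambda)} .$$

Initially $\Psi\le e^{O(d^2\Lambda)}$, and $\Psi\ge1$ while $\mathcal B\neq\emptyset$. So $\mathcal B$ is empty after $O(d^2\Lambda^2)\le E$ rounds.

*End of the stage.* A zone deleted in step (b) has $q(R)\le(1-\kappa)t$. A zone deleted in step (e) has no live test after step (f), by (A2), so (1) gives the same bound. The final zone of any $h$ lies inside its zone $R$ from the start of the stage. Hence

$$z_L(h,P\setminus F)\le q(R)\le(1-\kappa)t .$$

The three kinds of failure have total probability at most $3\beta/4$.

**Runtime.** Cells and zones can be enumerated with $|L|^{O(d^2)}$ linear programs in at most $D$ variables. There are $n^{O(1)}$ calls to $\mathcal A$ and to Fact 4. The operation $(\cdot)^+$ multiplies bit lengths by $d^{O(1)}$. It is applied only to fresh outputs of $\mathcal A$, so bit lengths do not accumulate over the rounds. ◀

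### 3.1 Using the Algorithm as Its Own Subroutine

Section 4 proves the following.

▶ **Lemma 12.** *There is an efficient $(\varepsilon,\delta)$-DP algorithm* Frame *that, given a dataset $U$, returns a list $\Gamma$ of size $D^{O(D)}$. The list always contains a basis of $\mathbb R^D$ and its negation. If $|U|\ge\mathrm{poly}\cdot\ell^*/\varepsilon$, then with probability $1-\beta$ it is a $(1-\frac1{8D})|U|$-test set for $U$.*

We apply Lemma 11 twice. The first time, the test set of a zone is the output that Frame *would* produce on it. This requires that nothing is frozen, and it shrinks zones by the factor $\alpha$.

▶ **Lemma 13.** *There is an efficient $(\varepsilon,\delta)$-DP algorithm* Coarse$(P,N)$ *that returns a list $L$ of size $n^{O(d^3)}$. If $|P|\le N\le n$ and $N\ge\mathrm{poly}\cdot\ell^*/\varepsilon$, then $z_L(P)\le\alpha N$ with probability $1-\beta$.*

**Proof.** Run Algorithm 1 with $t_0=\alpha N$ and $\mathcal A(U,t)=\mathrm{Frame}(U)$. By Lemma 11, $F$ stays empty and we only have to check adequacy.

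In a stage, Frame is called at most once for each zone $R$, and its input would be $P|R$ in every round. So we may draw all the outputs $\Gamma_R$ at the start of the stage and reveal them only when they are requested. Put $\mathcal T_R=\Gamma_R$.

Condition (A2) holds because no member of $\Gamma_R$ cuts a cell of $\Gamma_R$. If $P(R)\ge t/2$, then (A1) follows from Lemma 12, since $P(R)\le t$ and $6\kappa=\frac1{8D}$. If $P(R)<t/2$, then $P(R)\le(1-6\kappa)t$, and a basis with its negation already satisfies (A1). ◀

The second time, we use the test set of the data itself, which freezing does not affect.

**Proof of Theorem 2.** Run Algorithm 1 with $\mathcal A=\mathrm{Coarse}$. Take $t_0=\mathrm{poly}\cdot\ell^*/\varepsilon$ large enough that Lemma 13 applies to every call. This is possible because our bounds on $S$, $E$, $\nu$ and $1/\beta'$ do not depend on $t_0$.

For every zone $R$, let $\mathcal T_R$ be the $0$-test set of $P$ from Lemma 9. Then (A1) holds. Each call has $|U|\le t$, so Lemma 13 gives $z_{\Gamma_R}(U)\le\alpha t$ with probability $1-\beta'$, which implies (A2). Thus, whenever $|P|\le N$, Lemma 11 yields $L$ and $F$ with

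$$z_L(P\setminus F)\le t_0,\qquad P(F)\le N/2,\qquad |L|\le n^{O(d^5)} .$$

It remains to handle the frozen points. Put $P_0=P$. For $j=0,\dots,\lceil\log_2n\rceil$, run this procedure on $P_j$ with $N=n/2^j$. It returns $L_j$ and $F_j$, and we set $P_{j+1}=P_j|F_j$. Split $\varepsilon$, $\delta$ and $\beta$ evenly among the runs.

Each $P_j$ is the restriction of $P$ to a set determined by earlier outputs, so privacy follows by composition. The last run has $N\le t_0$ and freezes nothing. Hence the datasets $P_j\setminus F_j$ partition $P$, and $L=\bigcup_jL_j$ satisfies

$$z_L(P)\le(\lceil\log_2n\rceil+1)\,t_0=\mathrm{poly}\cdot\ell^*/\varepsilon .$$ ◀

## 4 Computing a Test Set Privately

We look for coordinates in which every hyperplane has a noticeable margin on a noticeable fraction of the points. In such coordinates a coarse lattice of functions is a test set. The suitable coordinate systems correspond to a convex set of matrices, so we can find one by privately aggregating non-private solutions.

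For a positive semidefinite (PSD) $D\times D$ matrix $M$ and a point $x$, let

$$\phi_M(x)=\inf\{h^TMh:\ h(x)=1\}.$$

This equals $1/(x^TM^\dagger x)$ if $x$ is in the range of $M$, where $M^\dagger$ is the pseudoinverse. Otherwise it equals $0$. By definition,

$$\phi_M(x)\,h(x)^2\le h^TMh\qquad\text{for all }h. \tag{4}$$

Call a nonzero PSD matrix $M$ *$c$-good* for $U$ if

$$\sum_{x\in U}\phi_M(x)\,h(x)^2\ge c\cdot h^TMh\qquad\text{for all }h .$$

Goodness is unchanged by positive scaling. Since $\phi_M(x)$ is an infimum of linear functions of $M$, it is concave in $M$. So the $c$-good matrices form a convex set.

The next claim is a form of Forster's theorem. Its proof uses the determinant potential of [1, 12] and passes to a dense subspace as in [6].

▷ **Claim 14.** *If $|U|\ge1$, one can efficiently compute an integer matrix that is $\frac{|U|}{2D}$-good for $U$ and whose entries have $O(n(b+\log n))$ bits.*

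**Proof.** Among the nonzero subspaces of $\mathbb R^D$ spanned by points of $U$, find by enumeration a subspace $V$ that minimizes $\rho=\dim V/U(V)$. Then $\rho\le D/|U|$. Let $r=\dim V$, and let sums range over the points of $U$ in $V$.

Start with weights $\omega_x=1$ and maintain $M=\sum_x\omega_xxx^T$. While some point has $s_x:=\omega_x\,x^TM^\dagger x>2\rho$, halve $\omega_x$. At termination $\phi_M(x)=\omega_x/s_x\ge\omega_x/(2\rho)$, so $M$ is $\frac1{2\rho}$-good.

To count the steps, project $V$ bijectively onto $r$ of the coordinates. This preserves the numbers $s_x$. Let $\bar M$ be the corresponding $r\times r$ submatrix of $M$, and put

$$\Phi=\ln\det\bar M-\rho\sum_x\ln\omega_x .$$

A step changes $\Phi$ by $\ln(1-s_x/2)+\rho\ln2\le-\rho/4$. Initially $\Phi\le r\ln(n4^b)$.

By the choice of $V$, every subset $A$ of the points in $V$ has $\rho|A|\le\mathrm{rank}(A)$, with equality for the whole set. These conditions say that the all-$\rho$ vector is a convex combination of indicator vectors of bases [7]. So some basis $B$ satisfies $\sum_{x\in B}\ln\omega_x\ge\rho\sum_x\ln\omega_x$.

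The points are integral, so the Cauchy–Binet formula gives $\det\bar M\ge\prod_{x\in B}\omega_x$. Hence $\Phi\ge0$ at all times, and there are $O(n(b+\log n))$ steps. Finally, scale $M$ by a power of two to make it integral. ◁

For aggregation we use the center point algorithm of Nissim, Tsfadia and Yan [21]. Appendix A proves it in the form that we need.

▶ **Lemma 15.** *There are $k=\mathrm{poly}\cdot\ell^*/\varepsilon$ and an efficient $(\varepsilon,\delta)$-DP algorithm that, given $k$ points of $\mathbb Z^{D^2}$ with $O(n(b+\log n))$-bit coordinates, returns a rational point. With probability $1-\beta/2$ this point is in their convex hull.*

---

**Algorithm 2** Frame.

1. Send the records of $U$ independently and uniformly to $k$ blocks, with $k$ as in Lemma 15.
2. Compute $M_j$ from block $U_j$ by Claim 14. If the block has no points, use the identity.
3. Apply Lemma 15 to $M_1,\dots,M_k$ to obtain $M$. If $M$ is not a nonzero PSD matrix, replace it by the identity.
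4. Let $r=\mathrm{rank}\,M$. By symmetric Gaussian elimination and scaling, find a rational basis $a_1,\dots,a_D$ with $a_i^TMa_j=0$ for $i\ne j$, with $a_i^TMa_i\in[1,4)$ for $i\le r$, and with $a_i^TMa_i=0$ for $i>r$.
5. **Return** the functions defining the cube, together with all $\sum_iv_ia_i$ with integers $|v_i|\le14D^2$.

---

**Proof of Lemma 12.**

**Privacy.** For a fixed assignment to blocks, one record affects one matrix $M_j$. Steps 4 and 5 are post-processing.

**Utility.** For any PSD $M$, any $h$ and any $s>0$, consider the set $\{x\in U:\phi_M(x)h(x)^2>s\}$. It is determined by the signs of two quadratic forms: $x^T\Pi x$, where $\Pi$ projects onto $\ker M$, and $h(x)^2-s\,x^TM^\dagger x$. A quadratic form is linear in its $D^2$ coefficients, so by Fact 6 there are at most $(2n+1)^{2D^2}$ such sets.

Apply Fact 5 to these sets and to $U$ itself, with $\eta=\frac1{16D}$ and failure probability $\beta/2$. Its hypothesis holds when $|U|\ge\mathrm{poly}\cdot\ell^*/\varepsilon$.

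Fix $j$ and a function $h$ with $h^TM_jh=1$. By (4), $f(x)=\phi_{M_j}(x)h(x)^2$ lies in $[0,1]$. Integrating over its level sets gives

$$\sum_{x\in U}f(x)\ \ge\ k\sum_{x\in U_j}f(x)-\eta|U|\ \ge\ \frac{(1-\eta)|U|}{2D}-\eta|U|\ \ge\ \frac{|U|}{4D}.$$

So every $M_j$ is $\frac{|U|}{4D}$-good for $U$. By Lemma 15 and convexity, so is $M$, with total failure probability at most $\beta$.

Now let $h=\sum_ic_ia_i$ be any affine function. Suppose first that $h^TMh>0$, and scale $h$ so that $h^TMh=1$. Then $|c_i|\le1$ for $i\le r$. By goodness and (4), at least $|U|/(8D)$ points satisfy $\phi_M(x)h(x)^2\ge\frac1{8D}$. At each such point, applying (4) to $a_i$ gives

$$|a_i(x)|\le2\sqrt{8D}\,|h(x)|\le6D|h(x)|\quad(i\le r),\qquad a_i(x)=0\quad(i>r). \tag{5}$$

Define

$$h'=13D^2\sum_{i\le r}c_ia_i,\qquad g_0=\sum_{i\le r}\lfloor13D^2c_i\rfloor a_i,\qquad g_j=g_0+ra_j\quad(1\le j\le r).$$

The functions $g_0,\dots,g_r$ belong to $\Gamma$, and $h'$ is a convex combination of them. So $h$ is a nonnegative combination of these functions and of one of $\pm a_i$ for each $i>r$. That makes $D+1$ functions.

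The coefficients of $g_j-h'$ have absolute sum at most $2D$. At a point satisfying (5), therefore,

$$|g_j(x)-13D^2h(x)|\le12D^2|h(x)| .$$

Every $g_j$ then has the sign of $h$ at $x$, and the remaining functions vanish at $x$. So the $D+1$ functions agree on at least $|U|/(8D)$ points.

If instead $h^TMh=0$, then $h$ is a nonnegative combination of one of $\pm a_i$ for each $i>r$. By (4), these vanish wherever $\phi_M>0$. Since $M\neq0$, the previous case shows that at least $|U|/(8D)$ points have $\phi_M>0$.

**Runtime.** Steps 2 and 3 are efficient by Claim 14 and Lemma 15. Step 4 takes polynomial time, and step 5 lists $D^{O(D)}$ functions. ◀

## 5 Computing the Widths and the Hull

**Proof of Theorem 1.** If $1/\gamma>n$, then $Q=0$ satisfies item 1. Otherwise, run Theorem 2 with $\varepsilon$, $\delta$ and $\beta$ halved. Choose a rational point in each cell, and let $Y$ be the set of these $n^{O(d^6)}$ points. Move each record to the point of its cell, obtaining $\tilde P$.

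With the other half of the parameters, apply Fact 4 to $\tilde P$, using $\zeta=\gamma$ and all subsets of $Y$ induced by halfspaces. There are $n^{O(d^7)}$ of them. Output the resulting weights $Q$. Given the arrangement, neighboring datasets remain neighbors after rounding, so the algorithm is $(\varepsilon,\delta)$-DP.

**Halfspaces.** A point can enter or leave a halfspace $H$ only if the boundary of $H$ cuts its cell. So $|\tilde P(H)-P(H)|\le\Delta_0$, and

$$|Q(H)-P(H)|\le\gamma P(H)+2\Delta_0+\frac{\mathrm{poly}}{\gamma\varepsilon}.$$

This is item 1. The other two items follow from it.

**Widths.** Put

$$I_u=\{v\in\mathbb R:\ Q(\{y:y\cdot u\ge v\})>\Delta\ \text{ and }\ Q(\{y:y\cdot u\le v\})>\Delta\}.$$

A halfspace of $Q$-weight above $\Delta$ contains a point of $P$. So $I_u$ lies within the range of the projected data.

Among the points $p\in P$ with $Q(\{y:y\cdot u\ge p\cdot u\})\le\Delta$, take one with the smallest projection. Its halfspace contains all of these points, and by item 1 it contains at most $2\Delta/(1-\gamma)\le3\Delta$ points. The other side is symmetric, so $I_u$ omits at most $6\Delta$ points.

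If $n>6\Delta$, every $I_u$ is nonempty. The direction that minimizes $|I_u|/\|u\|$ then gives a slab of width at most $w^*(P)$.

To find it, divide the directions into cones by the coordinate hyperplanes and the hyperplanes $(y-y')^\perp$ for distinct $y,y'\in Y$. On each closed cone, $|I_u|$ is linear in $u$. By the triangle inequality the ratio is minimized on an extreme ray, and these rays can be enumerated efficiently.

**Hull and Tukey regions.** Minimizing over the closed halfspaces that contain $y$, item 1 gives

$$(1-\gamma)\,\mathrm{depth}_P(y)-\Delta\le\mathrm{depth}_Q(y)\le(1+\gamma)\,\mathrm{depth}_P(y)+\Delta .$$

Take $K=\{\mathrm{depth}_Q>\Delta\}$ and $K_k=\{\mathrm{depth}_Q\ge(1-\gamma)k-\Delta\}$. Both are convex. The stated inclusions follow from $\gamma\le\frac13$ and $\frac{1-\gamma}{1+\gamma}\ge1-2\gamma$. ◀

Applying Theorem 1 to the vector of monomials of degree at most two extends item 1 to balls, ellipsoids and cylinders, with the same form of bound. The queries are then evaluated on $Q$ in the lifted space.

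## 6 Open Problems

First, what is the true dependence of the loss on $d$ and $\log n$? We have not tried to optimize it, and we do not know whether $\tilde O(d\,\ell^*/\varepsilon)$ is possible in Theorem 2.

Second, our running time is polynomial only for fixed $d$, and its degree is large. A near-linear algorithm in the plane would make private hulls usable for visualization.

Third, which other set systems admit private rounding? Our proof uses convexity in the simplices of Lemma 7, in the test sets, and in the aggregation of good matrices. We do not know whether bounded VC dimension together with private learnability can take its place.

## References

1. F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae* 134, 1998.
2. A. Beimel, S. Moran, K. Nissim, U. Stemmer. Private center points and learning of halfspaces. *COLT*, 2019.
3. M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. *FOCS*, 2015.
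4. K. Clarkson. New applications of random sampling in computational geometry. *Discrete & Computational Geometry* 2, 1987.
5. E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Optimal differentially private learning of thresholds and quasi-concave optimization. *STOC*, 2023.
6. I. Diakonikolas, D. Kane, C. Tzamos. Forster decomposition and learning halfspaces with noise. *NeurIPS*, 2021.
7. J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
8. J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences* 65, 2002.
9. Y. Gao, O. Sheffet. Differentially private approximations of a convex hull in low dimensions. *ITC*, 2021. arXiv:2007.08110.
10. B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, S. Sachdeva. PREM: Privately answering statistical queries with relative error. arXiv:2502.14809, 2025.
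11. M. Hale, O. Sheffet. A differentially private approximation of the width problem. *FORC*, 2026.
12. M. Hardt, A. Moitra. Algorithms and hardness for robust subspace recovery. *COLT*, 2013.
13. D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry* 2, 1987.
14. M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Point location and active learning: Learning partitions almost optimally. *FOCS*, 2020.
15. D. Kane, S. Lovett, S. Moran. Generalized comparison trees for point-location problems. *ICALP*, 2018.
16. H. Kaplan, Y. Mansour, U. Stemmer. The sparse vector technique, revisited. *COLT*, 2021.
17. D. Karni, E. Tsfadia. Private component-by-component learning. arXiv:2610.05102, 2026.
18. B. Mahpud, D. Omer, O. Sheffet. Differentially private approximation of the John ellipsoid. arXiv:2609.32606, 2026.
19. J. Matoušek. Efficient partition trees. *Discrete & Computational Geometry* 8, 1992.
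20. S. Muthukrishnan, A. Nikolov. Optimal private halfspace counting via discrepancy. *STOC*, 2012.
21. K. Nissim, E. Tsfadia, C. Yan. Differentially private quasi-concave optimization: Bypassing the lower bound and application to geometric problems. arXiv:2504.19001, 2025.

## A Privately Finding a Point in the Convex Hull

The algorithm below is that of [21], which builds on [2]. The use of linear programs to compute its steps follows [9].

**Proof of Lemma 15.** Let $J=D^2$. Send the $k$ points independently and uniformly to $k_0$ groups. Here $k_0$ is the sample size of Fact 3 with parameters $(\frac\varepsilon J,\frac\delta J,\frac\beta{4J})$, for the domain described below.

We fix the output one coordinate at a time. The coordinates fixed so far define an affine subspace, which we call the *slice*. Each group finds a point of the slice with maximum Tukey depth relative to that group, and reports its next coordinate. We apply Fact 3 to the $k_0$ reports and fix the coordinate to the result.

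**Privacy.** One input affects one report for each of the $J$ coordinates, so composition gives $(\varepsilon,\delta)$-DP.

**Runtime and domain.** For a group $G$ and $i\ge1$, the region of depth at least $i$ is the intersection of the convex hulls of the sets $G\cap H$, over the open halfspaces $H$ that contain more than $|G|-i$ points of $G$. By Fact 6 there are $k^{O(J)}$ such sets. So linear programming efficiently finds a deepest point of the slice. Its bit length is at most $J^{O(1)}$ times that of the inputs and the fixed coordinates. If the whole slice has depth zero, the group reports $0$.

Suppose the reports are fractions whose numerators and denominators have absolute value below $2^B$, where $B$ is a public bound. Distinct such fractions differ by more than $2^{-2B}$. Run Fact 3 on the integers $\lfloor2^{2B}y\rfloor$, where $y$ ranges over the reports, and let $v$ be the answer.

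If $2^{-2B}[v,v+1)$ contains such a fraction, output it; it is unique and can be found by continued fractions. Otherwise output $2^{-2B}v$. Whenever Fact 3 succeeds, this number lies between the smallest and largest reports. It has $O(B)$ bits.

Over all $J$ coordinates, $B\le J^{O(J)}n(b+\log n)$. So the algorithm is efficient, the iterated logarithm of the domain size is $O(\ell^*+\log^*n)$, and $k_0=\mathrm{poly}\cdot\ell^*/\varepsilon$.

**Utility.** Put $\eta=\frac1{4J(J+1)}$. Take $k=\mathrm{poly}\cdot k_0$ large enough for Fact 5 to apply to all subsets induced by closed halfspaces, with failure probability $\beta/4$. Then, at every point, $k_0$ times the depth relative to any group is within $\eta k$ of the depth relative to all the inputs.

Let $\xi$ be the largest overall depth in the current slice. The point chosen by each group has overall depth at least $\xi-2\eta k$. The new slice contains a convex combination of two of these points. Tukey regions are convex, so the new slice also has a point of depth at least $\xi-2\eta k$.

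By the center point theorem, initially $\xi\ge k/(J+1)$. After $J$ steps the slice is a single point, of depth at least

$$\frac k{J+1}-2J\eta k>0 .$$

This point lies in the convex hull. The total failure probability is at most $\beta/2$. ◀
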